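# On the Limits of Ensembling vs Merging: Centered Random Forests on Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory credits an ensemble of cluster-level centered forests with a constant-factor advantage over one forest trained on the merged data. We determine how large the advantage can be under a linear model, when $K$ equally sized clusters are uniform on known translates of a cube and the ensemble averages the forests whose cube contains the test point. For bounded shifts, the bias bound of Ramchandran and Mukherjee can be squared, up to logarithms, and no number or placement of clusters does better. For shifts of at most half a side and $K=n^{\kappa+o(1)}$ with $\kappa<1$, we find the exact risk exponent at the optimal depth, both for random placements and for the best placement. Ensembling converges polynomially faster than merging exactly when $\kappa$ lies between $0$ and an explicit threshold. For fixed $K$ and depths at which bias dominates, the largest limiting risk ratio tends to $K(K+m)/2$ as the shifts shrink, where $m$ is the odd part of $K$. The corresponding value for almost every placement is $K$.

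## 1 Introduction

Training data often arrive in clusters, such as studies or batches, that share an outcome model but differ in their covariate distributions. An analyst can merge the clusters and fit one learner, or fit a learner to each cluster and combine the predictions [1, 2]. For random forests, the second strategy has been reported to give large gains, mostly through lower bias [3].

Ramchandran and Mukherjee [4] studied this effect for the centered forests of Breiman [5] and Biau [6]. For a linear model with $S$ relevant features and trees with $k$ leaves, they bound the squared bias of both strategies by multiples of $k^{\log_2(1-3/(4S))}$. Their two upper bounds differ by a factor of $2$ for two clusters, and by a factor of $K$ for $K$ clusters when $K$ is a power of two. The 2026 version of [3] states a constant limiting risk ratio for disjoint clusters, and leaves overlapping clusters open. For a single uniform cluster, Klusowski [7] showed that the squared bias has order $k^{2\log_2(1-1/(2S))}$ up to logarithms. These results do not say whether ensembling can change the rate, or what limits its advantage.

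We answer both questions for the mean-shifted uniform clusters of [4], allowing them to overlap. With bounded shifts, the squared bias of the equally weighted ensemble is at least of order $k^{2\log_2(1-3/(4S))}$, the square of the bound in [4]. Sufficiently many overlapping clusters attain this order up to logarithms, and so pass Klusowski's rate. For shifts of at most half a side, we then find the exact risk exponents of both strategies after tuning the depth. Finally, for a fixed number of nearly coincident clusters and depths at which bias dominates, we find the best possible constant.

The gain comes from averaging over shifted grids. That idea underlies Scott's averaged shifted histogram [8]. Arlot and Genuer [9] showed in one dimension that it can square the interior bias of a tree, and they gave the bias decomposition for finitely many independent partitions, which we adapt for random placements. Here the shifts are supplied by the clusters, each grid sees only its own cluster's data, and each shift acts on many dyadic scales at once. Clemens-Sewall and O'Reilly [10] study a different benefit of ensembling under covariate shift, namely control of the variance.

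We keep the terms *Ensemble*, *Merged* and single-cluster learner (SCL) from [4]. Section 2.1 defines the model. Section 2.2 treats many clusters and Section 2.3 a fixed number. All proofs are in the Appendix.

## 2 Main results

### 2.1 Mathematical Formalization

Fix $S\ge2$. We observe $Y_i=f(\mathbf x_i)+\varepsilon_i$ for $i=1,\dots,n$, where $f(\mathbf x)=\mathbf x^T\boldsymbol\beta$ and $\boldsymbol\beta\in\mathbb R^S\setminus\{0\}$. The errors are i.i.d. with mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of the covariates. The covariate vectors are independent and form $K$ clusters of $n/K$ observations each. Cluster $t$ is uniform on the known cube
$$Q_t=\boldsymbol\mu_t+[0,1)^S .$$
We call $(\boldsymbol\mu_1,\dots,\boldsymbol\mu_K)$ the *placement*. Let $I(\mathbf x)=\{t:\mathbf x\in Q_t\}$ and $N(\mathbf x)=|I(\mathbf x)|$. The test point $\mathbf x_\star$ is drawn independently from the mixture of the clusters, whose density is $g=N/K$.

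A centered tree starts from a root box. Each node is cut at the midpoint of a uniformly chosen coordinate, down to depth $L\ge1$, giving $k=2^L$ leaves. This is the idealized scheme of [4] in which only the $S$ relevant features are split. A leaf predicts the mean of its outcomes, or $0$ if it is empty. The forest is the expectation of the tree over the random cuts.

**Algorithm 1: Ensembling.** For each $t$, train an SCL $\hat Y_t$, the depth-$L$ forest on cluster $t$ with root $Q_t$. Predict
$$\hat Y_E(\mathbf x)=\frac1{N(\mathbf x)}\sum_{t\in I(\mathbf x)}\hat Y_t(\mathbf x).$$

**Algorithm 2: Merging.** Train one depth-$L$ forest $\hat Y_M$ on all the data. Its root is the smallest box containing every $Q_t$, and has side lengths $R_1,\dots,R_S$.

The weights in Algorithm 1 are the conditional probabilities of cluster membership given $\mathbf x_\star$. For disjoint clusters they are the indicator weights of [4]. For either learner, we write the risk as squared bias plus variance:
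$$\mathcal R=\mathbb E\big(\hat Y(\mathbf x_\star)-f(\mathbf x_\star)\big)^2=\mathcal B+\mathcal V,\qquad \mathcal B=\int(\mathbb E\hat Y-f)^2g,\qquad \mathcal V=\int \mathrm{Var}(\hat Y)\,g .$$
The results involve the quantities
$$\alpha_1=-2\log_2\Big(1-\frac1{2S}\Big),\qquad \alpha_2=-2\log_2\Big(1-\frac3{4S}\Big),\qquad \tau=\Big(1-\frac1k\Big)^{n/K}.$$
Here $\tau$ is the probability that a given leaf of an SCL is empty. The bounds of [4] have order $k^{-\alpha_2/2}$, Klusowski's has order $k^{-\alpha_1}$, and $\alpha_2/2<\alpha_1<\alpha_2$.

### 2.2 Training sets with many overlapping clusters

We begin with a bound that holds for every configuration.

**Theorem 1.** *For all $n$, $K$, $L$ and every placement,*
$$\mathcal B_E\ \ge\ \frac{\|\boldsymbol\beta\|^4}{144\,\mathrm{Var}f(\mathbf x_\star)}\,\max\{k^{-\alpha_2},\tau^2\}.$$

The factor in front stays bounded away from zero when the clusters remain in a bounded region. The reason for the bound is that every tree shrinks the regression function. Averaging can cancel the oscillating part of the bias, but it leaves the covariance between the bias and $f$ unchanged.

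The next theorem shows that this bound is attained, and how many clusters are needed.

**Theorem 2.** *Fix $h\in(0,1/2]$. There are constants $c,C>0$, depending only on $S,\boldsymbol\beta,h$, such that the following hold for all $n,K,L$.*

*(i) Every placement in $[0,h]^S$ satisfies*
$$\mathcal B_E\ge c\Big(\frac{k^{-\alpha_1}}{K^2\sqrt L}+k^{-\alpha_2}+\tau^2\Big).$$

*(ii) For some $\delta\in[h/(2K),h/K]$, which may depend on $L$, the placement $\boldsymbol\mu_t=(t\delta,\dots,t\delta)$ satisfies*
$$\mathcal B_E\le C\log^5(2K)\Big(\frac{k^{-\alpha_1}}{K^2}+k^{-\alpha_2}+\tau^2\Big).$$

*(iii) If the $\boldsymbol\mu_t$ are i.i.d. uniform on $[0,h]^S$, then*
$$c\Big(\frac{k^{-\alpha_1}}{K\sqrt L}+k^{-\alpha_2}+\tau^2\Big)\le\mathbb E_{\boldsymbol\mu}\mathcal B_E\le C\Big(\frac{k^{-\alpha_1}}{K}+Lk^{-\alpha_2}+\tau^2\Big).$$

Up to logarithms, random shifts divide the squared bias of a single forest by $K$, and the best shifts divide it by $K^2$, until the bound of Theorem 1 is reached.

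A comparison at a common depth ignores the option of growing the *Merged* deeper. We therefore include the variance and let each learner use its own best depth. Define
$$r_0=\frac{\alpha_1}{1+\alpha_1},\qquad r_i(\kappa)=\min\Big\{\frac{\alpha_1+i\kappa}{1+\alpha_1},\ \frac{\alpha_2}{1+\alpha_2},\ (1-\kappa)\alpha_2\Big\},\quad i=1,2 .$$

**Theorem 3.** *Fix $h\in(0,1/2]$ and $\kappa\in[0,1)$, and let $n\to\infty$ with $K=n^{\kappa+o(1)}$.*

*(i) Uniformly over placements in $[0,h]^S$, $\ \inf_L\mathcal R_M=n^{-r_0+o(1)}$.*

*(ii) For i.i.d. uniform shifts in $[0,h]^S$, $\ \inf_L\mathbb E_{\boldsymbol\mu}\mathcal R_E=n^{-r_1(\kappa)+o(1)}$.*

*(iii) With the infimum taken over all placements in $[0,h]^S$, $\ \inf_{\boldsymbol\mu}\inf_L\mathcal R_E=n^{-r_2(\kappa)+o(1)}$.*

For both random and best placements, the *Ensemble* is polynomially better than the *Merged* exactly when
$$0<\kappa<\kappa^*:=1-r_0/\alpha_2 .$$
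This holds however small the fixed shift range $h$ is. The largest exponent is $\alpha_2/(1+\alpha_2)$, and random shifts attain it whenever $(\alpha_2-\alpha_1)/(1+\alpha_2)\le\kappa\le\alpha_2/(1+\alpha_2)$. Its ratio to $r_0$ tends to $3/2$ as $S\to\infty$. For $\kappa>\kappa^*$, the need to avoid empty leaves keeps the SCLs so shallow that merging wins.

| $S$ | *Merged* exponent $r_0$ | Best *Ensemble* exponent | $\kappa^*$ |
|---|---|---|---|
| 2 | 0.45 | 0.58 | 0.67 |
| 5 | 0.23 | 0.32 | 0.50 |
| 10 | 0.13 | 0.18 | 0.43 |

### 2.3 Training sets with a fixed number of clusters

For fixed $K$ the question concerns constants, and as in [4] we consider depths at which bias dominates. Put
$$N_\star=N(\mathbf x_\star),\qquad Z=\frac{\sum_j\beta_j^2R_j^2}{\|\boldsymbol\beta\|^2},\qquad G(N)=\frac{N(N+m)}2,$$
where $m$ is the largest odd divisor of $N$.

We also consider reweighted ensembles
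$$\hat Y_w(\mathbf x)=\sum_{t\in I(\mathbf x)}\hat w_{t,I(\mathbf x)}\hat Y_t(\mathbf x),$$
with risk $\mathcal R_w$, where the $\hat w_{t,I}\ge0$ are arbitrary functions of the training data. If an SCL predicts $0$ outside its cube, as in [3, 4], this class includes stacking with nonnegative weights [11].

**Theorem 4.** *Fix $K$ and $0<\gamma<1/(1+\alpha_1)$. Let $n,L\to\infty$ with $k\le n^\gamma$, the placement being held fixed.*

*(i) For every placement, $\ \limsup\mathcal R_M/\mathcal R_E\le Z/\mathbb E[1/G(N_\star)]$.*

*(ii) For every $\eta>0$, an explicit placement in $[0,\eta]^S$ has $\ \liminf\mathcal R_M/\mathcal R_E\ge G(K)-\eta$.*

*(iii) For Lebesgue-almost every placement, $\ \mathcal R_M/\mathcal R_E\to Z/\mathbb E[1/N_\star]$.*

*(iv) For every placement and every reweighted ensemble, $\ \limsup\mathcal R_M/\mathcal R_w\le Z/\mathbb E[1/N_\star^2]$. For almost every placement, this upper limit is at most the value in (iii).*

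The factor $Z$ records only that the *Merged* has a larger root. It need not equal the constants stated in [3, 4], on which we do not rely. The other factor measures cancellation between SCLs.

As the shifts tend to zero, $Z\to1$ and $\mathbb P(N_\star=K)\to1$. By (i) and (ii), the largest limiting gain then tends to exactly $G(K)$, while the gain for almost every placement tends to $K$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $G(K)$ | 3 | 9 | 10 | 25 | 27 | 49 | 36 |

In particular, seven well-placed clusters gain more than any eight nearly coincident ones. At scale $2^{-\ell}$ the grids of the SCLs have offsets $2^\ell\mu_{tj}$ modulo $1$, and cancellation is greatest when these offsets are equally spaced. Doubling preserves equal spacing for odd $K$ and destroys it for even $K$. Lemma 4 gives the exact cost. For odd $K$ we have $G(K)=K^2$, so by (iv) nonnegative reweighting cannot improve the optimum.

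## 3 Discussion

In this model, overlap between many clusters turns the benefit of ensembling into a better rate of convergence. The improvement stops when the bias bound of [4] has been squared.

The results concern centered forests with known roots and a linear outcome. We make no claim about forests whose splits depend on the data. The gain comes from using several grids, so a merged learner modified to shift its own grid might share it. Two questions remain within the model. Theorems 1–3 use equal weights, and we do not determine the best exponent for other weights when $K$ grows. For even $K$, we have also not shown that the bound in Theorem 4(iv) is the best possible.

## A Appendix

For functions, $\|\cdot\|$ is the $L^2(g)$ norm unless stated otherwise. We write $\{u\}$ for the fractional part of $u$, $|A|$ for the volume of a region $A$, and $U=\bigcup_tQ_t$. Constants may depend on $S,\boldsymbol\beta,h$, and on $\sigma$ where noise is involved. In Section A.9 they may also depend on $K$ and the placement.

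### A.1 Expressions for the predictions

For $\mathbf d=(d_1,\dots,d_S)$, cut side $j$ of the root into $2^{d_j}$ equal parts, and let $A_{\mathbf d}(\mathbf x)$ be the resulting cell that contains $\mathbf x$. The numbers of cuts on the path to $\mathbf x$ form a multinomial vector $\mathbf J$ with $L$ trials and equal probabilities. With $\pi_{\mathbf d}=\mathbb P(\mathbf J=\mathbf d)$, a forest therefore predicts
$$\hat Y(\mathbf x)=\sum_{\mathbf d}\pi_{\mathbf d}\,\bar Y(A_{\mathbf d}(\mathbf x)),$$
where $\bar Y(A)$ is the prediction of the leaf $A$.

Let $J\sim\mathrm{Bin}(L,1/S)$, and define
$$\theta_1=\mathbb E2^{-J}=k^{-\alpha_1/2},\qquad\theta_2=\mathbb E4^{-J}=k^{-\alpha_2/2},$$
$$s(u)=\tfrac12-\{u\},\qquad b(u)=\mathbb E\big[2^{-J}s(2^Ju)\big],\qquad B=\int_0^1b^2 .$$
The dyadic interval of length $2^{-\ell}$ containing $u$ has midpoint $u+2^{-\ell}s(2^\ell u)$. If the root of the *Merged* has lower corner $\mathbf x^0$, it follows that
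$$\sum_{\mathbf d}\pi_{\mathbf d}f\big(\text{center of }A_{\mathbf d}(\mathbf x)\big)-f(\mathbf x)=b_M(\mathbf x):=\sum_j\beta_jR_j\,b\Big(\frac{x_j-x_j^0}{R_j}\Big).$$
The same quantity for the $t$-th SCL is $b_t(\mathbf x)=\sum_j\beta_jb(x_j-\mu_{tj})$. Observations in a leaf of an SCL are uniform on that leaf, so $\mathbb E\hat Y_t=(1-\tau)(f+b_t)$ on $Q_t$. Hence
$$\mathbb E\hat Y_E-f=-\tau f+(1-\tau)\bar b,\qquad \bar b(\mathbf x)=\frac1{N(\mathbf x)}\sum_{t\in I(\mathbf x)}b_t(\mathbf x).\tag{1}$$

The function $2^{-\ell}s(2^\ell u)$ has an antiderivative with values in $[0,4^{-\ell}/8]$. Thus, for every interval $T$,
$$|b|\le\theta_1,\qquad\Big|\int_Tb\Big|\le\theta_2.\tag{2}$$
For an integer $a\ge1$, the truncation $b^{[a]}(u)=\mathbb E[2^{-J}s(2^Ju);\,J\ge a]$ has period $2^{-a}$ and mean zero. It satisfies
$$|b-b^{[a]}|\le\mathbb P(J<a)\le4^a\theta_2.\tag{3}$$

### A.2 Proof of Theorem 1

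Let $\Pi_{\mathbf d}$ be the orthogonal projection in $L^2(Q_t)$ onto functions that are constant on the cells of type $\mathbf d$. Then $b_t=\sum_{\mathbf d}\pi_{\mathbf d}(\Pi_{\mathbf d}f-f)$. Therefore $\int_{Q_t}b_t=0$ and
$$\int_{Q_t}fb_t=-\sum_{\mathbf d}\pi_{\mathbf d}\int_{Q_t}(f-\Pi_{\mathbf d}f)^2=-\sum_{\mathbf d}\pi_{\mathbf d}\sum_j\frac{\beta_j^24^{-d_j}}{12}=-\frac{\|\boldsymbol\beta\|^2\theta_2}{12}.$$
Since $g\bar b=K^{-1}\sum_tb_t\mathbf 1_{Q_t}$, equation (1) gives
$$-\mathrm{Cov}_g\big(f,\ \mathbb E\hat Y_E-f\big)=\tau\,\mathrm{Var}f(\mathbf x_\star)+(1-\tau)\frac{\|\boldsymbol\beta\|^2\theta_2}{12}.$$
The variance of $f$ within each cluster is $\|\boldsymbol\beta\|^2/12$, so $\mathrm{Var}f(\mathbf x_\star)\ge\|\boldsymbol\beta\|^2/12$. Also $\tau+(1-\tau)\theta_2\ge\max\{\tau,\theta_2\}$. The right side is therefore at least $\|\boldsymbol\beta\|^2\max\{\tau,\theta_2\}/12$. By Cauchy–Schwarz, its square is at most $\mathcal B_E\,\mathrm{Var}f(\mathbf x_\star)$. ∎

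### A.3 Lemma 1

Let $\psi(u)=1-6\{u\}(1-\{u\})$. The next lemma computes the correlation between the biases of two shifted forests. Klusowski [7] uses the maximum of two independent split counts in a similar way for a single grid.

**Lemma 1.** *There is a probability distribution $\nu=\nu_L$ on $\{0,\dots,L\}$ such that the following hold, with $\rho_L(u)=\sum_\ell\nu(\ell)\psi(2^\ell u)$.*

*(a) $\int_0^1b(u-y)b(u-z)\,du=B\rho_L(y-z)$.*

*(b) $B\asymp k^{-\alpha_1}/\sqrt L$ and $\sum_{\ell\in\mathbb Z}|\nu(\ell+1)-\nu(\ell)|\le C/\sqrt L$. In particular, $\max\nu\le C/\sqrt L$ and $\theta_2=o(\sqrt B)$.*

*(c) For almost every $u$, $\rho_L(u)\to0$ as $L\to\infty$.*

*(d) If $w_1+\dots+w_N=1$, then $\sum_{t,t'}w_tw_{t'}\rho_L(z_t-z_{t'})\ge N^{-2}$ for all real $z_1,\dots,z_N$.*

*Proof.* (a) The Fourier series $s(u)=\sum_{\xi\ge1}\sin(2\pi\xi u)/(\pi\xi)$ gives
$$\int_0^1s(u-y)s(u-z)\,du=\sum_{\xi\ge1}\frac{\cos2\pi\xi(y-z)}{2\pi^2\xi^2}=\frac{\psi(y-z)}{12}.\tag{4}$$
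It also gives
$$b(u)=\sum_{\xi\ge1}\mathbb P(2^J\text{ divides }\xi)\,\frac{\sin2\pi\xi u}{\pi\xi}.$$
Let $M$ be the maximum of two independent copies of $J$. Then $\mathbb P(2^J\text{ divides }\xi)^2=\mathbb P(2^M\text{ divides }\xi)$. By Parseval's identity and (4), the integral in (a) equals $\frac1{12}\mathbb E[4^{-M}\psi(2^M(y-z))]$. So (a) holds with $12B=\mathbb E4^{-M}$ and $\nu(\ell)=4^{-\ell}\mathbb P(M=\ell)/(12B)$.

(b) The sequence $p_\ell=2^{-\ell}\mathbb P(J=\ell)/\theta_1$ is the $\mathrm{Bin}(L,1/(2S-1))$ mass function. It is unimodal, and both $p^*=\max p_\ell$ and $\sum p_\ell^2$ have order $L^{-1/2}$. From $\mathbb P(M=\ell)=\mathbb P(J=\ell)^2+2\mathbb P(J=\ell)\mathbb P(J<\ell)$ we obtain
$$4^{-\ell}\mathbb P(M=\ell)=\theta_1^2p_\ell\tilde p_\ell,\qquad\tilde p_\ell=p_\ell+2\sum_{i\ge1}2^{-i}p_{\ell-i}.$$
Since $p_\ell\le\tilde p_\ell\le3p^*$, we have $\sum p_\ell\tilde p_\ell\asymp L^{-1/2}$, which gives the order of $B$. The total variations of $p$ and $\tilde p$ are at most $2p^*$ and $6p^*$. That of $p\tilde p$ is therefore at most $12(p^*)^2$. Dividing by $\sum p_\ell\tilde p_\ell$ gives the bound for $\nu$.

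(c) Take $u$ uniform on $[0,1)$, so that its binary digits are independent and $\mathbb E\rho_L(u)=0$. The function $\psi$ is $1$-periodic and $6$-Lipschitz. Changing digit $i$ therefore changes $\rho_L(u)$ by at most $c_i=6\sum_{\ell<i}\nu(\ell)2^{\ell-i}$. Young's convolution inequality gives $\sum c_i^2\le36\sum\nu(\ell)^2\le C/\sqrt L$. By the Azuma–Hoeffding inequality,
$$\mathbb P(|\rho_L(u)|>\eta)\le2e^{-c\eta^2\sqrt L}.$$
This is summable in $L$, and the Borel–Cantelli lemma applies.

(d) For any $y_1,\dots,y_N$, the function $F(u)=\sum_tw_ts(u-y_t)$ is affine with slope $-1$ on each of at most $N$ arcs that partition the circle $\mathbb R/\mathbb Z$. An arc of length $\lambda$ contributes at least $\lambda^3/12$ to $\int F^2$. By convexity, $12\int F^2\ge N^{-2}$. Now use (4), take $y_t=2^\ell z_t$, and average over $\ell\sim\nu$. ∎

### A.4 Proof of Theorem 2

The functions $f$ and $\bar b$ are uniformly bounded on $U\subset[0,3/2]^S$. Equation (1) therefore gives $\sqrt{\mathcal B_E}=\|\bar b\|+O(\tau)$. Together with Theorem 1, this yields
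$$\mathcal B_E\asymp\|\bar b\|^2+\theta_2^2+\tau^2.\tag{5}$$
In particular, an error $O(\theta_2^2)$ in a bound for $\|\bar b\|^2$ does not affect the order of $\mathcal B_E$. Let $Q=[1/2,1)^S$. This cube lies in every $Q_t$, so $g=1$ on it.

**(i)** On $Q$ we have $\bar b(\mathbf x)=\sum_j\beta_j\phi_j(x_j)$, where $\phi_j(u)=K^{-1}\sum_tb(u-\mu_{tj})$. By Lemma 1(a) and (d), $\int_0^1\phi_j^2\ge B/K^2$.

Define $\phi_j^{[1]}$ in the same way from $b^{[1]}$. It is within $4\theta_2$ of $\phi_j$, and it has period $1/2$ and mean zero. The cross terms therefore vanish on $Q$, and
$$\int_Q\Big(\sum_j\beta_j\phi_j^{[1]}(x_j)\Big)^2d\mathbf x=2^{-S}\sum_j\beta_j^2\int_0^1\big(\phi_j^{[1]}\big)^2 .$$
Thus $\|\bar b\|^2\ge cB/K^2-C\theta_2^2$. Equation (5) and Lemma 1(b) give (i).

**(ii)** For this placement,
$$I(\mathbf x)=\{1\le t\le K:\ \max_jx_j-1<t\delta\le\min_jx_j\},$$
which is an interval of integers. We first bound sums of $b$ over such intervals.

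The Erdős–Turán and Koksma inequalities [12, Chapter 2, Theorems 2.5 and 5.1] give an absolute constant $C$ such that, for real $y_1,\dots,y_N$ and every integer $H\ge1$,
$$\Big|\sum_ts(y_t)\Big|\le C\Big(\frac NH+\sum_{\xi=1}^H\frac1\xi\Big|\sum_te^{2\pi\mathrm i\xi y_t}\Big|\Big).$$
Put $\Phi(y)=\min\{K,1/\mathrm{dist}(y,\mathbb Z)\}$. Take $H=K$ and sum the geometric series. For every $u$ and every interval $I\subset\{1,\dots,K\}$, we obtain
$$\Big|\sum_{t\in I}b(u-t\delta)\Big|\le C\Delta(\delta),\qquad\Delta(\delta)=\mathbb E\Big[2^{-J}\Big(1+\sum_{\xi=1}^K\frac{\Phi(\xi2^J\delta)}\xi\Big)\Big].$$

Now draw $\delta$ uniformly from $[h/(2K),h/K]$. Then $\xi2^\ell\delta$ is uniform on $[y,2y]$, where $y=\xi2^\ell h/(2K)$. If $y\le1/4$, then $\Phi\le1/y$ on this interval. If $y>1/4$, the density modulo $1$ is at most $5$, so the mean of $\Phi$ is at most $C\log(2K)$. In either case the mean is at most $C(\log(2K)+K2^{-\ell}/\xi)$. Summing over $\xi$ and averaging over $J$, we find a value of $\delta$ with
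$$\Delta(\delta)\le C\big(\theta_1\log^2(2K)+K\theta_2\big).\tag{6}$$

It remains to control the region covered by only a few clusters. Suppose $I(\mathbf x)=\{t_1,\dots,t_2\}$.

- If $t_2<K$, then $\min_jx_j\in[t_2\delta,(t_2+1)\delta)$.
- If $t_1>1$, then $\max_jx_j\in[1+(t_1-1)\delta,1+t_1\delta)$.

These two intervals are disjoint, so when both conditions hold they constrain different coordinates. For $1\le i<K$, the set $\{N=i\}$ therefore has volume at most $C(\delta+K\delta^2)\le C/K$. It follows that $\int_U1/N\le C\log(2K)/K$, and so
$$\|\bar b\|^2=\int_U\frac1{KN}\Big(\sum_{t\in I(\mathbf x)}b_t\Big)^2\le\frac{C\Delta(\delta)^2\log(2K)}{K^2}.$$
Equations (5) and (6) give (ii).

**(iii)** Let $T(u)=[u-h,u]\cap[0,1)$. For $0<u<1+h$, its length is $\min\{u,h,1+h-u\}$. Given $I(\mathbf x)$, the vectors $\mathbf x-\boldsymbol\mu_t$ with $t\in I(\mathbf x)$ are i.i.d. uniform on $\prod_jT(x_j)$. Let $\mathbf W$ have this law, and let $e(\mathbf x)$ and $v(\mathbf x)$ be the mean and variance of $\sum_j\beta_jb(W_j)$. Since $\mathbb E_{\boldsymbol\mu}g(\mathbf x)=\prod_j(|T(x_j)|/h)$,
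$$\mathbb E_{\boldsymbol\mu}\|\bar b\|^2=\int e(\mathbf x)^2\prod_j\frac{|T(x_j)|}h\,d\mathbf x+\frac1K\int\mathbb P(N(\mathbf x)>0)\,v(\mathbf x)\,d\mathbf x,$$
where both integrals are over $(0,1+h)^S$.

For the upper bound, (2) shows that the second term is at most $C\theta_1^2/K$, and that the first is at most
$$C\int_0^{1+h}|T(u)|\min\Big\{1,\frac{\theta_2}{|T(u)|}\Big\}^2du\le C\theta_2^2\Big(1+\log\frac1{\theta_2}\Big)\le CL\theta_2^2 .$$

For the lower bound, restrict the second integral to $Q$. There $N=K$ and $T(x_j)=[x_j-h,x_j]$, so $|\mathbb Eb(W_j)|\le\theta_2/h$. By Fubini's theorem and (3) with $a=2$,
$$\int_{1/2}^1\frac1h\int_{u-h}^ub(w)^2\,dw\,du\ge\frac12\int_{1/2}^{3/4}b^2\ge cB-C\theta_2^2 .$$
Since $v=\sum_j\beta_j^2\mathrm{Var}\,b(W_j)$, we get $\mathbb E_{\boldsymbol\mu}\|\bar b\|^2\ge cB/K-C\theta_2^2$. Equation (5) completes the proof. ∎

### A.5 Lemma 2

Consider an SCL or the *Merged*. For a cell $A$, let $n_A$ be its number of training points and $\lambda_A=\mathbb En_A$. If $\lambda_A>0$, let $f_A$ be the mean of $f$ on $A$ under that learner's training density, which is $\mathbf 1_{Q_t}$ or $g$.

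**Lemma 2.** *(a) $\mathbb E(\bar Y(A)-f_A)^2\le C/\lambda_A$.*

*(b) Suppose that $1\le\lambda_{A_{\mathbf d}(\mathbf x)}\le\Lambda$ for all $\mathbf d$ in a set of $\pi$-probability at least $1/2$. Then $\mathrm{Var}\,\hat Y(\mathbf x)\ge c/(\Lambda(L+1)^S)$.*

*Proof.* (a) The count $n_A$ is a sum of independent Bernoulli variables, so Chebyshev's inequality gives $\mathbb P(n_A<\lambda_A/2)\le4/\lambda_A$. On this event, the mean squared error given the covariates is bounded by a constant. On its complement,
$$|\bar Y(A)-f_A|\le\frac2{\lambda_A}\Big|\sum_i\mathbf 1\{\mathbf x_i\in A\}(Y_i-f_A)\Big|.$$
The sum has independent terms, total mean zero, and variance at most $C\lambda_A$.

(b) The forest puts nonnegative weights on the outcomes. Dropping the cross terms between different $\mathbf d$, its variance given the covariates is at least
$$\sigma^2\sum_{\mathbf d}\pi_{\mathbf d}^2\,\frac{\mathbf 1\{n_{A_{\mathbf d}(\mathbf x)}>0\}}{n_{A_{\mathbf d}(\mathbf x)}}.$$
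By Cauchy–Schwarz,
$$\mathbb E\Big[\frac{\mathbf 1\{n_A>0\}}{n_A}\Big]\ge\frac{\mathbb P(n_A>0)^2}{\lambda_A}\ge\frac{(1-e^{-\lambda_A})^2}{\lambda_A}.$$
There are at most $(L+1)^S$ values of $\mathbf d$, so the sum of $\pi_{\mathbf d}^2$ over the given set is at least $(L+1)^{-S}/4$. ∎

Put $\tilde f(\mathbf x)=\sum_{\mathbf d}\pi_{\mathbf d}f_{A_{\mathbf d}(\mathbf x)}$. For the $t$-th SCL, $\tilde f=f+b_t$ and every leaf has $\lambda_A=n/(Kk)$. For the *Merged*, $\lambda_A=n\int_Ag$. Part (a) and Jensen's inequality give
$$\mathbb E(\hat Y_t-f-b_t)^2\le\frac{CKk}n\ \text{ on }Q_t,\qquad\mathbb E\|\hat Y_M-\tilde f_M\|^2\le\frac{Ck}n.\tag{7}$$

### A.6 Proof of Theorem 3

**(i)** Let $\omega_{\mathbf d}=\sum_j2^{-d_j}$. Since $1\le R_j\le3/2$, the function $f$ varies by at most $C\omega_{\mathbf d}$ on a cell of type $\mathbf d$. Thus $|\tilde f_M-f|\le C\theta_1$ on $U$. By (7), $\mathcal R_M\le C(k^{-\alpha_1}+k/n)$. Taking $k\asymp n^{1/(1+\alpha_1)}$ gives the upper bound.

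For the lower bound, cut each side of the root into eight equal parts. These parts have length at most $3/16$, so one of the resulting boxes, $Q'$, lies in $Q=[1/2,1)^S$. Its sides have length at least $1/8$, and every cluster has density $1$ on it.

If $L$ is at most a constant $L_0\ge3$, then $\hat Y_M$ is constant on a fixed box in $Q'$ with sides at least $2^{-L_0}$. Since $\boldsymbol\beta\ne0$, this gives $\mathcal R_M\ge c(L_0)>0$. We may therefore assume that $L$ is large.

If $\mathbf x\in Q'$ and $\min_jd_j\ge3$, then $A_{\mathbf d}(\mathbf x)\subset Q'$. Such a cell has volume $V=\prod_jR_j/k$, which lies in $[1/k,2^S/k]$. It is empty with probability $\tau'=(1-V)^n$, and its observations are uniform on it. By (3), the remaining values of $\mathbf d$ have total probability $O(\theta_2)$. Hence
$$\mathbb E\hat Y_M-f=-\tau'f+(1-\tau')b_M+O(\theta_2)\quad\text{on }Q'.$$
Replacing $b$ by $b^{[3]}$, as in the proof of Theorem 2(i), shows that $\int_{Q'}b_M^2\asymp B$ uniformly in the placement. There are three cases.

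- If $k\le n^{1/(1+\alpha_1)}$, then $\tau'\le\exp(-k^{\alpha_1})=o(\sqrt B)$. So $\mathcal B_M\ge cB\ge n^{-r_0-o(1)}$.
- If $n^{1/(1+\alpha_1)}<k\le n$, apply Lemma 2(b) on $Q'$ with $\Lambda=2^Sn/k$. This gives $\mathcal V_M\ge ck/(n(L+1)^S)\ge n^{-r_0-o(1)}$.
- If $k>n$, then $\tau'\ge c$. Also $\int_{Q'}f^2\ge c$, while $b_M\to0$ uniformly. So $\mathcal B_M\ge c$.

**(ii) and (iii)** Given the placement, the SCLs are independent, so
$$\mathcal V_E=\int_U\frac1{KN(\mathbf x)}\sum_{t\in I(\mathbf x)}\mathrm{Var}\,\hat Y_t(\mathbf x)\,d\mathbf x .$$
We have $1\le|U|\le2^S$. For $k\le n/K$, equation (7) and Lemma 2(b) therefore give
$$\frac{ck}{n(L+1)^S}\le\mathcal V_E\le\frac{Ck}n .$$
If $k>n/K$, then $\tau\ge1/4$, and Theorem 1 bounds the risk below by a constant. If $k\le n/(K\log n)$, then $\tau\le1/n$. These two thresholds differ by a factor $n^{o(1)}$.

Write $k=n^y$. By Theorem 2, the optimal risk is $n^{-r+o(1)}$, where
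$$r=\max_{0\le y\le1-\kappa}\min\{i\kappa+\alpha_1y,\ \alpha_2y,\ 1-y\}.$$
Here $i=1$ for random placements and $i=2$ for the best placement. A value $z\ge0$ satisfies $z\le r$ exactly when
$$\max\Big\{\frac{z-i\kappa}{\alpha_1},\frac z{\alpha_2}\Big\}\le\min\{1-z,1-\kappa\}.$$
Of these four inequalities, $(z-i\kappa)/\alpha_1\le1-\kappa$ is redundant. It is automatic for $z\le\kappa$, and it follows from $(z-i\kappa)/\alpha_1\le1-z$ for $z>\kappa$. The other three say that $z\le r_i(\kappa)$. ∎

### A.7 Lemma 3

**Lemma 3.** *Fix $y,z\in\mathbb R$ and a Riemann integrable function $\varphi$ on $\mathbb R^S$ with bounded support. As $L\to\infty$,*
$$\int\varphi(\mathbf x)b(x_j-y)\,d\mathbf x=o(\sqrt B),$$
$$\int\varphi(\mathbf x)b(x_i-y)b(x_j-z)\,d\mathbf x=B\Big(\mathbf 1\{i=j\}\rho_L(y-z)\int\varphi+o(1)\Big).$$

*Proof.* First let $\varphi$ be the indicator of a dyadic cube of side $2^{-a}$. Replace $b$ by $b^{[a]}$, which changes it uniformly by $o(\sqrt B)$. Each side of the cube is then a full period, and both claims follow from Lemma 1(a). By linearity, they hold for dyadic step functions.

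For general $\varphi$ and $\eta>0$, choose dyadic step functions $\varphi_0$ and $\chi$ with $|\varphi-\varphi_0|\le\chi$ and $\int\chi\le\eta$. Apply Cauchy–Schwarz and the result for $\chi$. Replacing $\varphi$ by $\varphi_0$ changes the two integrals by at most $(\eta+o(1))\sqrt B$ and $(\eta+o(1))B$, respectively. Since $|\rho_L|\le1$, letting $\eta\to0$ finishes the proof. ∎

### A.8 Lemma 4

For $\mathbf z\in\mathbb R^N$, define
$$D(\mathbf z)=\sum_{t,t'}\psi(z_t-z_{t'})=12\int_0^1\Big(\sum_ts(u-z_t)\Big)^2du .$$
This is $12N$ times Watson's statistic for uniformity on the circle, and (8) below is a form of his computing formula [13].

**Lemma 4.** *Write $N=qm$, where $q$ is a power of two and $m$ is odd.*

*(a) For every $\mathbf z\in\mathbb R^N$, $\ qD(\mathbf z)+D(q\mathbf z)\ge2q$.*

*(b) There is $\mathbf z^*\in[0,1)^N$ with $D(2^\ell\mathbf z^*)=2q/(q+1)=N^2/G(N)$ for all integers $\ell\ge0$.*

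*Proof.* (a) We may assume that $\mathbf z\in[0,1)^N$. Let $\mathbf r$ be its vector of ranks, with ties broken arbitrarily. Write $\mathrm{var}$ and $\mathrm{cov}$ for moments over a uniformly random index $t$.

For $|u|<1$ we have $\psi(u)=1-6|u|+6u^2$. Moreover,
$$\sum_{t,t'}|z_t-z_{t'}|=4N\,\mathrm{cov}(\mathbf z,\mathbf r),\qquad\sum_{t,t'}(z_t-z_{t'})^2=2N^2\,\mathrm{var}(\mathbf z),\qquad\mathrm{var}(\mathbf r)=\frac{N^2-1}{12}.$$
Combining these identities gives
$$D(\mathbf z)=1+12\,\mathrm{var}(\mathbf v),\qquad\mathbf v=N\mathbf z-\mathbf r.\tag{8}$$

Define $\mathbf r'$ and $\mathbf v'$ in the same way from the fractional parts of $q\mathbf z$. Then
$$q\mathbf v-\mathbf v'=N\lfloor q\mathbf z\rfloor-q\mathbf r+\mathbf r'.$$
Since $q$ divides $N$, this is an integer vector congruent to $\mathbf r'$ modulo $q$. As $\mathbf r'$ is a permutation of $1,\dots,N$, each residue occurs exactly $m$ times. The entries of $q\mathbf v-\mathbf v'$ can therefore be divided into $m$ groups, each consisting of $q$ distinct integers. Each group has variance at least $(q^2-1)/12$. By the law of total variance and Cauchy–Schwarz,
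$$\frac{q^2-1}{12}\le\mathrm{var}(q\mathbf v-\mathbf v')\le(q+1)\big(q\,\mathrm{var}(\mathbf v)+\mathrm{var}(\mathbf v')\big).$$
By (8), this reads $q(D(\mathbf z)-1)+(D(q\mathbf z)-1)\ge q-1$, which is (a).

(b) The Fourier series of $s$ shows that, for every positive integer $M$,
$$\sum_{i=0}^{M-1}s(u-i/M)=s(Mu)\ \text{ a.e.},\qquad12\int_0^1s(u)s(Mu)\,du=\frac1M .$$
If $q=1$, take the points $i/N$ for $0\le i<N$. Doubling permutes them modulo $1$, and $D=1$.

If $q\ge2$, take the $N$ points
$$\Big\{\frac i{m(q+1)}:\ 0\le i<m(q+1),\ \ q+1\text{ does not divide }i\Big\}.$$
Doubling permutes them modulo $1$, because $m(q+1)$ is odd. We have $\sum_ts(u-z_t^*)=s(m(q+1)u)-s(mu)$, so $D=2-2/(q+1)$. ∎

### A.9 Proof of Theorem 4

The assumption $k\le n^\gamma$ gives $k/n\le k^{1-1/\gamma}=o(B)$. Both errors in (7) are therefore $o(B)$.

We start with the *Merged*. Unless a cell $A$ meets the boundary of some $Q_t$, the density $g$ is constant on it, and $f_A$ is the value of $f$ at its center. The exceptional cells of type $\mathbf d$ have total volume at most $C\omega_{\mathbf d}$, and on them the two values differ by at most $C\omega_{\mathbf d}$. By Minkowski's inequality,
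$$\|\tilde f_M-f-b_M\|\le C\,\mathbb E\,\omega_{\mathbf J}^{3/2}\le C\Big(1-\frac{1-2^{-3/2}}S\Big)^L=o(\sqrt B).$$
Rescale the root to the unit cube and apply Lemma 3 to $\|b_M\|^2$. This gives
$$\mathcal R_M=B\big(\|\boldsymbol\beta\|^2Z+o(1)\big).\tag{9}$$

For the *Ensemble*, let $U_I=\{\mathbf x:I(\mathbf x)=I\}$ for nonempty $I$, and let $P_I=\mathbb P(\mathbf x_\star\in U_I)$. Each $U_I$ is a finite union of boxes. Lemma 3 with $\varphi=g\mathbf 1_{U_I}$ gives
$$\mathcal R_E=B\Big(\sum_IP_I\sum_j\beta_j^2\frac{\bar D_{I,j}}{|I|^2}+o(1)\Big),\qquad\bar D_{I,j}=\sum_{t,t'\in I}\rho_L(\mu_{tj}-\mu_{t'j}).\tag{10}$$
With $\mathbf z=(\mu_{tj})_{t\in I}$, we have $\bar D_{I,j}=\sum_\ell\nu(\ell)D(2^\ell\mathbf z)$.

**(i)** Let $q$ be the largest power of two dividing $|I|$. Apply Lemma 4(a) to $2^\ell\mathbf z$ and average over $\ell\sim\nu$:
$$q\bar D_{I,j}+\sum_{\ell\ge0}\nu(\ell-\log_2q)D(2^\ell\mathbf z)\ge2q .$$
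Since $0\le D\le K^2$, Lemma 1(b) shows that the sum equals $\bar D_{I,j}+O(L^{-1/2})$. Hence $\bar D_{I,j}/|I|^2\ge1/G(|I|)-o(1)$. Now use (9) and (10).

**(ii)** Take $\mathbf z^*$ from Lemma 4(b) with $N=K$, and set $\boldsymbol\mu_t=2^{-a}(z_t^*,\dots,z_t^*)$ for a large integer $a$. By Lemma 1(b), the $\nu$-mass of $\{\ell<a\}$ tends to zero. For $I=\{1,\dots,K\}$ we therefore have $\bar D_{I,j}/K^2\to1/G(K)$, and $P_I\ge(1-2^{-a})^S$. For every other $I$ we have $\bar D_{I,j}/|I|^2\le1$. Since $Z\ge1$, the claim follows from (9) and (10) when $a$ is large enough.

**(iii)** By Lemma 1(c), for almost every placement, $\rho_L(\mu_{tj}-\mu_{t'j})\to0$ for all $j$ and all $t\ne t'$. Then $\bar D_{I,j}\to|I|$, and (9) and (10) give the limit.

**(iv)** Fix $I$ with $P_I>0$. In this part, norms and inner products are those of $L^2(U_I,g)$. Note that $\|f\|>0$.

Write $\hat Y_t=f+b_t+\zeta_t$. On $U_I$, the predictor $\hat Y_w$ is a scalar multiple of $f+F$, where $F=\sum_{t\in I}w_t(b_t+\zeta_t)$ for some data-dependent probability vector $w$. By (7) and Markov's inequality, there is a deterministic sequence $\eta_n\to0$ such that $\max_{t\in I}\|\zeta_t\|\le\eta_n\sqrt B$ with probability tending to one. On this event, Lemma 3 gives, uniformly in $w$,
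$$\langle f,F\rangle=o(\sqrt B),\qquad\|F\|^2=BP_I\sum_j\beta_j^2\sum_{t,t'\in I}w_tw_{t'}\rho_L(\mu_{tj}-\mu_{t'j})+o(B).$$
The squared distance from $f$ to the line spanned by $f+F$ is
$$\frac{\|f\|^2\|F\|^2-\langle f,F\rangle^2}{\|f+F\|^2}=\|F\|^2+o(B).$$
By Lemma 1(d), this is at least $B\big(P_I\|\boldsymbol\beta\|^2/|I|^2-o(1)\big)$. For the placements in (iii), the inner double sum is $\sum_tw_t^2+o(1)\ge1/|I|-o(1)$, so $|I|^2$ can be replaced by $|I|$. Taking expectations, summing over $I$ and comparing with (9) proves both claims. ∎
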